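# THE OPTIMAL ORDER OF CONVERGENCE OF TRIANGULAR SPLITTINGS FOR A CONSTRAINED MINIMIZATION PROBLEM ON A SQUARE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyn and Ferguson showed that a splitting $A=B-C$ with $A+C+C^T$ positive definite yields a convergent iteration for equality-constrained quadratic minimization. They applied this to the recovery of a surface from its integrals over sub-regions. We determine how fast such an iteration can be when $B$ is triangular.

Take a uniform mesh of width $h$ on a square, partitioned into convex sub-regions whose diameters and inradii are comparable to $H$. In every ordering, the JOR, SOR and SSOR schemes need at least order $H/h$ steps to halve the energy norm of the worst error. We construct an ordering and a triangular $B$, with a bounded number of nonzero entries per row, for which $O((H/h)^{1/2})$ steps suffice. No triangular $B$ satisfying the definiteness condition, sparse or full, achieves a smaller order in any ordering. The construction also gives a stationary one-sweep iteration for the five-point Dirichlet problem on a square with spectral radius at most $1-ch^{1/2}$.

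AMS Subject Classification: 65F10, 65N22, 90C20

Key Words: Constrained minimization, Triangular splittings, Orderings, Lower bounds.

## SIGNIFICANCE AND EXPLANATION

Overrelaxation reduces the number of Gauss–Seidel sweeps for a model grid problem from order $h^{-2}$ to order $h^{-1}$. This paper shows that a triangular splitting can gain a second square root and, within the class of Dyn and Ferguson, no more. The result concerns orders of magnitude. Our constants are large, and the scheme is not proposed as a competitor to multigrid.

## §1. Introduction

This paper concerns the speed of splitting methods for the following problem.

**Problem 1:** Minimize $\frac12x^TAx-x^Tr$ over the real $n$-vectors $x$ with $E^Tx=s$.

The unknowns are attached to the $n=N^2$ points of a uniform grid of width $h=1/(N-1)$ on the unit square. Each mesh square is cut by a diagonal, and $x^TAx$ is the Dirichlet integral of the piecewise linear function with nodal values $x$. The $n\times m$ matrix $E$ has rank $m<n$, and $E^T$ does not annihilate the constant vectors.

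For a splitting $A=B-C$, [Dyn, Ferguson] study the scheme

$$\begin{bmatrix}B&E\\E^T&0\end{bmatrix}\begin{bmatrix}x_k\\ \lambda_k\end{bmatrix}=\begin{bmatrix}Cx_{k-1}+r\\ s\end{bmatrix}.\tag{1}$$

Call a real matrix $B$ *admissible* if $A+C+C^T=B+B^T-A$ is positive definite. Their Theorem 3.1, which covers more general $A$, shows that (1) is well defined and convergent for every admissible $B$. Their examples are the JOR, SOR and SSOR splittings. Their application is Problem 1 with the aggregated data of [Tobler]. They give no rates, and they leave the ordering of the grid points free. This suggests a second problem.

**Problem 2:** Over all orderings and all admissible lower triangular $B$, find the order of the least number of steps of (1) that halves every error.

Section 3 gives lower bounds, and section 4 constructs a splitting that attains the general one. Section 5 combines them to solve Problem 2 for aggregated data on well-shaped convex sub-regions.

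For the unconstrained Dirichlet problem, the best published rate for a triangular splitting that we know is the rate $1-\Theta(h)$ of optimal SOR [Young]. Reordering does not improve SOR there [Varga]. Reordering for general matrices is studied in [Oswald, Zhou], and optimal symmetric preconditioners with prescribed sparsity in [Greenbaum, Rodrigue]. The count $O(h^{-1/2})$ is familiar from [Axelsson] and [Gustafsson], whose methods use two triangular factors together with Chebyshev or conjugate gradient acceleration. Our splitting has a single triangular matrix and no acceleration.

## §2. Preliminaries

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. The Euclidean norm is $|u|$. An *edge* joins two horizontal or vertical neighbors, and points are colored red and black as on a checkerboard. Given an ordering $\prec$, let $e^-\prec e^+$ be the ends of the edge $e$, and put

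$$z_e=u(e^+)-u(e^-),\qquad a(u)=\sum_e|z_e|^2 .$$

The form $u^HAu$ is the same sum, with weight $\frac12$ on the edges that lie along the boundary. Hence

$$\tfrac12a(u)\le u^HAu\le a(u).\tag{2}$$

Let $V$ be the null space of $E^T$, with inner product $v^TAu$ and norm $\|\cdot\|$. For admissible $B$ define $T:V\to V$ by

$$v^TATu=v^TBu\qquad(u,v\in V).$$

Since $2u^TBu>u^TAu$ for $u\ne0$, the map $T$ is invertible. Let $x_*$ solve Problem 1. The errors $\varepsilon_k=x_k-x_*$ lie in $V$ for $k\ge1$, and (1) gives $T\varepsilon_{k+1}=(T-I)\varepsilon_k$. They are therefore propagated by

$$G=I-T^{-1}.$$

Let $\nu(B,E)$ be the least $k\ge1$ with $\|G^k\|\le\frac12$, and let $\rho(B,E)$ be the spectral radius of $G$.

**Lemma 2.1:** Assume that

- (a) $B$ is admissible, and
- (b) $\varphi,v\in V$ satisfy $\varphi^TBv\ge\tau\|\varphi\|\,\|v\|>0$.

Then $\nu(B,E)\ge\tau/2$. Moreover, appending at most two columns to $E$ gives a matrix $E'$ of full column rank with $\rho(B,E')\ge1-3/\tau$.

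**Proof:** If $u=Tw$, then

$$\|u\|^2-\|Gu\|^2=w^T(B+B^T-A)w .\tag{3}$$

Thus $\|G\|<1$ and $T=\sum_{j\ge0}G^j$. Grouping the terms in blocks of length $\nu$ gives $\tau\le\|T\|\le2\nu$.

Let $T_U$ be the compression of $T$ to $U=\operatorname{span}\{\varphi,v\}$, and let $t$ be an eigenvalue of $T_U$ of largest modulus. In an orthonormal basis write $T_U=X+Y$, with $X$ symmetric positive definite and $Y$ skew. Then $\|X\|\le\operatorname{tr}T_U\le2|t|$. If $\dim U=1$ then $Y=0$, and otherwise

$$\|Y\|^2=\det Y\le\det X+\det Y=\det T_U\le|t|^2.$$

Hence $\tau\le\|T_U\|\le3|t|$.

Let $u$ be a complex eigenvector of $T_U$ for $t$. The real and imaginary parts of $y=Bu-tAu$ are orthogonal to $U$ in the Euclidean sense. Append them to $E$ in turn, omitting any that does not raise the rank. The new null space contains $U$ and is orthogonal to $y$. So $t$ is an eigenvalue of the new $T$, and $1-1/t$ is an eigenvalue of the new $G$. ∎

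For upper bounds we use the theorem of [Okubo, Ando] in the following standard form. If the numerical range of an operator $T$ on a complex Hilbert space lies in a closed disc $\Delta$, then $\|\psi(T)\|\le2\max_\Delta|\psi|$ for every rational function $\psi$ without poles in $\Delta$.

**Lemma 2.2:** Let $B$ be admissible and $K>1$. Assume that every complex $u$ with $E^Tu=0$ and $u^HAu=1$ satisfies

- (a) $\operatorname{Re}u^HBu\ge1$, and
- (b) $|u^HBu|^2\le K\operatorname{Re}u^HBu$.

Then $\|G^k\|\le2(1-1/K)^{k/2}$ for all $k\ge0$.

**Proof:** Each point $t$ of the numerical range of $T$ satisfies

$$|t-1|^2=|t|^2-2\operatorname{Re}t+1\le|t|^2-\operatorname{Re}t\le(1-1/K)|t|^2 .$$

The inequality between the first and last members defines a closed disc that does not contain $0$. Take $\psi(t)=(1-1/t)^k$. ∎

## §3. Lower Bounds for the Iterative Schemes

The first bound allows $B$ to be full and to depend on $E$. Its proof tests $B$ against one of its zero corners, as in the elementary half of the distance formula of [Arveson].

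**Theorem 3.1:** Assume that

- (a) $B$ is admissible and is lower triangular in some ordering, and
- (b) the rows of $E$ belonging to some $\Lambda\times\Lambda$ square of grid points have rank $p$.

Put $\tau_0=\Lambda^{1/2}/(p+1)$. Then $\nu(B,E)\gtrsim\tau_0$. Also $1-\rho(B,E')\lesssim1/\tau_0$ for some $E'$ obtained by appending at most two columns to $E$.

In the red-black ordering and in the natural row-by-row ordering, both conclusions hold with $\tau_0=\Lambda/(p+1)^2$.

**Proof:** Let $\ell=\lfloor\Lambda/3\rfloor$. If $\ell<2p+2$, then $\tau_0\lesssim1$ and there is nothing to prove. Otherwise we find vectors to which Lemma 2.1 applies with $\tau\gtrsim\tau_0$.

Choose integer coordinates $(x,y)$ so that the given square contains $\{1-\ell,\dots,2\ell\}^2$. Call $\{1,\dots,\ell\}^2$ its center. Let $\eta(y)$ equal $1$ for $1\le y\le\ell$, fall linearly to $0$ at $y=1-\ell$ and $y=2\ell$, and vanish beyond. Let $\xi(x)$ be a combination of the functions

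$$\sin\frac{\pi jx}{\ell+1},\qquad 1\le j\le2p+2,$$

on $1\le x\le\ell$, extended by zero and normalized by $\sum\xi(x)^2=1$. The sum of the squared differences of $\xi$ is at most $\pi^2(2p+2)^2/\ell^2$. Hence $v(x,y)=\xi(x)\eta(y)$ satisfies

$$\|v\|^2\le a(v)\lesssim(p+1)^2/\ell .\tag{4}$$

For an initial segment $S$ of the ordering, let $v_S$ equal $v$ on $S$ and $0$ elsewhere. Triangularity gives $v_S^TB(v-v_S)=0$, and so

$$v_S^TBv=v_S^TBv_S\ge\tfrac12v_S^TAv_S .\tag{5}$$

*Any ordering.* Let $S$ be the shortest initial segment containing a whole row or column of the center. Exchanging the coordinates if necessary, suppose it contains a row. Then $S$ meets every column of the center. By minimality, the only column it can contain entirely is the column $x_0$ through its last point. So every other column of the center has a vertical edge with exactly one end in $S$.

The requirements

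$$E^Tv=0,\qquad E^Tv_S=0,\qquad\xi(x_0)=0$$

are at most $2p+1$ homogeneous linear conditions on $\xi$, and can therefore be met. The edges just found give $a(v_S)\ge\sum\xi(x)^2=1$. By (2), (4) and (5), the pair $\varphi=v_S$, $v$ has

$$\tau\ge\frac{\|v_S\|}{2\|v\|}\gtrsim\frac{\ell^{1/2}}{p+1}.$$

*The red-black ordering.* Let $S$ be the first color class, and choose $\xi$ so that $v,v_S\in V$. Every vertical edge of the center now has exactly one end in $S$. Thus $a(v_S)\ge\ell-1$, and $\tau\gtrsim\ell/(p+1)$.

*The natural ordering.* The sets $S_t=\{y\le t\}$ are initial segments. Put $\varphi=\sum_{t=1}^{\ell-1}v_{S_t}$, and choose $\xi$ so that $v,\varphi\in V$. Since $a(v_{S_t})\ge1$, summing (5) gives $\varphi^TBv\ge(\ell-1)/4$.

We have $\varphi(x,y)=\xi(x)\zeta(y)$, where $|\zeta|\le\ell$, the differences of $\zeta$ are at most $1$ in modulus, and $\zeta$ is supported on at most $2\ell$ points. Hence $a(\varphi)\lesssim(p+1)^2\ell$. Together with (4), this gives $\tau\gtrsim\ell/(p+1)^2$. ∎

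For comparison we bound the speed of the three schemes in Corollary 3.2 of [Dyn, Ferguson]. Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. Put $\delta=1/\omega-1/2$ and $B_\omega=D/\omega-L$. The JOR, SOR and SSOR matrices are, respectively,

$$D/\omega,\qquad B_\omega,\qquad(2\delta)^{-1}B_\omega D^{-1}B_\omega^T .$$

The treatment of SOR adapts the determinant argument of [Kahan] to constraints.

**Theorem 3.2:** Assume that

- (a) $B$ is an admissible JOR, SOR or SSOR matrix, in any ordering, with $0<\omega<2$, and
- (b) $m\le n/4$.

Then $\nu(B,E)\gtrsim(n/m)^{1/2}$.

**Proof:** The eigenvectors of $a$ are products of cosines, and its $m+1$ smallest eigenvalues are $\lesssim m/n$. So some nonzero $u\in V$ has $u^TAu\lesssim(m/n)\,u^TDu$. Lemma 2.1 with $\varphi=v=u$ gives $\nu\gtrsim n/m$ for JOR.

For every real $u\neq0$ we have $u^TB_\omega u=\delta u^TDu+\frac12u^TAu$. For SSOR, the Cauchy–Schwarz inequality then gives

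$$u^TBu\ge\frac{(u^TB_\omega u)^2}{2\delta\,u^TDu}\ge\frac\delta2u^TDu+\frac{(u^TAu)^2}{8\delta\,u^TDu}.\tag{6}$$

Thus $\nu\gtrsim\delta n/m$ for both SOR and SSOR. It remains to treat $\delta<\frac14(m/n)^{1/2}$.

For SSOR, take a nonzero $u\in V$ supported on a color class with at least $n/2$ points. Then $u^TAu=u^TDu$, and (6) gives $\nu\ge1/(16\delta)$.

For SOR, the matrix $\widehat G=B^{-1}C$ fixes the constants and has determinant $(1-\omega)^n$. On $\mathbb R^n$ modulo constants, with the energy norm, it induces a map with the same determinant. This map is a contraction, by (3) with $w=B^{-1}Au$. If $\sigma_i$ are its singular values, the nonnegative form $\|u\|^2-\|\widehat Gu\|^2$ has trace

$$\sum_i(1-\sigma_i^2)\le-2\sum_i\log\sigma_i=2n\log\frac{1+2\delta}{1-2\delta}\lesssim\delta n .$$

The space $V$ embeds isometrically in this quotient. On $\{u\in V:\widehat Gu\in V\}$, which has codimension at most $m$ in $V$, we have $G=\widehat G$. Hence

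$$\operatorname{tr}(I-G^*G)\lesssim m+\delta n\lesssim(mn)^{1/2}.$$

Since $G$ is a contraction, $k=\nu$ satisfies

$$\tfrac34(n-m)\le\operatorname{tr}(I-G^{*k}G^k)=\sum_{j=0}^{k-1}\operatorname{tr}\big(G^{*j}(I-G^*G)G^j\big)\le k\operatorname{tr}(I-G^*G).$$

The conclusion follows. ∎

## §4. Construction of a Faster Scheme

**Theorem 4.1:** Let $1\le R\le N$. There are an ordering and an admissible lower triangular matrix $B$, depending only on $N$ and $R$, with the following properties.

- (a) The number of nonzero entries in each row and column of $B$ is bounded by an absolute constant.
- (b) Whenever $E$ and $\kappa$ are such that

$$a(u)+R^{-2}|u|^2\le\kappa\,u^TAu\qquad(u\in V),\tag{7}$$

we have, with an absolute constant $c>0$,

$$\|G^k\|\le2\Big(1-\frac{c}{\kappa R^{1/2}}\Big)^k\qquad(k\ge0).$$

The obstacle to fast convergence is the imaginary part of $u^HBu$. In SOR, each edge contributes a multiple of $\operatorname{Im}(\overline{u(e^-)}z_e)$, and $u$ may be $R$ times larger than its differences. For most edges we shall replace $u(e^-)$ in this expression by a difference of two values of $u$ in a small box. This is done by coupling $e$ to edges that begin before it and end after it in the ordering. One such edge can serve several others, provided they follow one another.

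We first describe the ordering. Its recursive form recalls the nested dissection of [George].

A *$j$-box* is a rectangle of grid points whose sides each have at least $60^j$ and fewer than $2\cdot60^j$ points. A $0$-box is a single point. For $j\ge1$, the *band* of a $j$-box consists of its lowest 30 rows. Cut the rest of the box by horizontal and vertical lines into $(j-1)$-boxes, called its *children*. This is possible because every integer at least $b$ is a sum of integers in $[b,2b)$. The children form an array with fewer than 120 rows and columns.

Order the points of the box as follows.

- **Step 1:** List the red points of the band, row by row upward.
- **Step 2:** List the children in the natural order of their array, each ordered recursively.
- **Step 3:** List the black points of the band, row by row downward.

Choose $J$ with $60^J\le R<60^{J+1}$. Cut the grid into $J$-boxes and list them one after another. From now on, a box means one of these or one of their descendants.

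A *band edge* of a box has both ends in its band. A *seam* of a box joins its band to a child, or joins two different children. The *loads* of a box are its seams and the band edges of its children. The *roots* are the band edges of the $J$-boxes and the edges joining different $J$-boxes. Every edge is either a root or a load of exactly one box.

A *chain* is a sequence of edges $e_1,e_2,\dots$ with $e_i^+\preceq e_{i+1}^-$.

**Lemma 4.2:** The loads of each box can be partitioned into chains of at most $120^2$ edges. Each chain $\Gamma$ can be assigned two band edges of that box, called its *gates*, in such a way that

- (a) no edge is assigned twice, and
- (b) $g^-\preceq e^-\prec e^+\preceq g^+$ whenever $g$ is a gate of $\Gamma$ and $e\in\Gamma$.

**Proof:** Consider a $j$-box with $j\ge1$. Let each seam that meets the band be a chain by itself. This gives fewer than $2\cdot60^j$ chains.

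Along any row or column of the box, the children are met in increasing order. Taking alternate seams between children therefore gives at most two chains per row or column, and fewer than $8\cdot60^j$ chains in all.

Each child has fewer than $2\cdot30\cdot2\cdot60^{j-1}=2\cdot60^j$ band edges. Number them within each child. The edges with the same number form a chain, because the children are listed consecutively.

We have used fewer than $12\cdot60^j$ chains, all within the stated length. The lowest 29 rows of the band contain at least $28\cdot60^j$ vertical edges, so each chain can be given two of them. The ends of a load lie in the children or in the top row of the band. By Steps 1 and 3, they come after the red end and before the black end of every gate of the box. ∎

We next define $B$. Let $Z_\Gamma=\sum_{e\in\Gamma}z_e$. Sums over $(\Gamma,g)$ run over all chains of all boxes and over the two gates of each chain. Put

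$$q_0(u)=2a(u)+\sum_{(\Gamma,g)}\big(|Z_\Gamma-z_g|^2-|z_g|^2\big),$$

$$M(u)=\sum_{(\Gamma,g)}\sum_{e\in\Gamma}\big(|u(e^-)-u(g^-)|^2+|u(e^-)-u(g^+)|^2\big)+\sum_{e\text{ root}}|u(e^-)|^2+\frac{|u|^2}{R},$$

$$q=q_0+R^{-1/2}M .$$

These are Hermitian forms with real coefficients. We take $B$ to be the unique real lower triangular matrix with $\operatorname{Re}u^HBu=q(u)$.

**Lemma 4.3:** For all complex $u$,

$$a(u)\le q_0(u)\lesssim a(u),\qquad M(u)\lesssim R\,a(u)+|u|^2/R .$$

**Proof:** No edge is a gate twice, so $\sum_{(\Gamma,g)}|z_g|^2\le a$ and $q_0\ge a$. The chains are disjoint and of bounded length, so $q_0\lesssim a$.

Let $Q$ be a $j$-box, and let $a_Q$ be the part of $a$ coming from edges inside $Q$. For any row or column $\Sigma$ of $Q$,

$$\sum_\Sigma|u|^2\le2\cdot60^{-j}\sum_Q|u|^2+4\cdot60^ja_Q(u).\tag{8}$$

To see this, compare each value on $\Sigma$ with each value on the perpendicular line through it, apply the Cauchy–Schwarz inequality to the differences between them, and average over that line.

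If $u_Q$ is the mean of $u$ on $Q$, the discrete Poincaré inequality gives $\sum_Q|u-u_Q|^2\lesssim60^{2j}a_Q(u)$. Applying (8) to $u-u_Q$, we obtain

$$\sum_\Sigma|u-u_Q|^2\lesssim60^ja_Q(u).\tag{9}$$

Consider the terms in the first sum of $M$ that come from the chains of $Q$. They are unchanged when $u$ is replaced by $u-u_Q$. The points involved lie in the band of $Q$, in the bands of its children, or on the sides of its children. They therefore lie on a bounded number of rows and columns of $Q$, and each occurs a bounded number of times. By (9), these terms total $\lesssim60^ja_Q(u)$.

The $j$-boxes are disjoint for each $j$. The first sum of $M$ is thus

$$\lesssim\sum_{j=1}^J60^ja(u)\lesssim R\,a(u).$$

The ends of the roots lie on a bounded number of rows and columns of each $J$-box. So (8) with $j=J$ bounds the second sum as required. ∎

**Lemma 4.4:** For all complex $u$,

$$|\operatorname{Im}u^HBu|^2\lesssim R^{1/2}a(u)\,q(u).$$

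**Proof:** Write $[\alpha,\beta]=\operatorname{Im}(\bar\alpha\beta)$, which is real-bilinear and antisymmetric. Any Hermitian form $F$ with real coefficients is the real part of the form of a unique real lower triangular matrix. Let $\widetilde F$ be the imaginary part of that form. The map $F\mapsto\widetilde F$ is linear, and

$$\operatorname{Re}(\bar u_iu_j)\mapsto-[u_i,u_j]\qquad\text{whenever }i\preceq j .$$

Expanding by bilinearity gives three rules:

$$\begin{aligned}
|u_j-u_i|^2&\mapsto2[u_i,u_j]&&\text{if }i\preceq j,\\
\operatorname{Re}(\bar z_ez_f)&\mapsto-[z_e,z_f]&&\text{if }e^+\preceq f^-,\\
\operatorname{Re}(\bar z_gz_e)&\mapsto[u(g^-)+u(g^+),z_e]&&\text{if }g^-\preceq e^-,\ e^+\preceq g^+.
\end{aligned}\tag{10}$$

In particular, $|z_e|^2\mapsto2[u(e^-),z_e]$.

Every edge that is not a root lies in exactly one chain, and that chain has two gates. Therefore

$$q_0=2\sum_{e\text{ root}}|z_e|^2+2\sum_{(\Gamma,g)}\Big\{\sum_{e\in\Gamma}\big(|z_e|^2-\operatorname{Re}(\bar z_gz_e)\big)+\sum_{e<f}\operatorname{Re}(\bar z_ez_f)\Big\},$$

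where $e<f$ means that $e$ precedes $f$ in $\Gamma$. By Lemma 4.2, the rules (10) apply to every term, and

$$\widetilde q_0=4\sum_{e\text{ root}}[u(e^-),z_e]+2\sum_{(\Gamma,g)}\Big\{\sum_{e\in\Gamma}\big[2u(e^-)-u(g^-)-u(g^+),\,z_e\big]-\sum_{e<f}[z_e,z_f]\Big\}.$$

Except at the roots, only differences of $u$ remain. The Cauchy–Schwarz inequality, the definition of $M$, and the bounded length of the chains give

$$|\widetilde q_0|\lesssim(Ma)^{1/2}+a .\tag{11}$$

The last two terms of $M$ are diagonal and contribute nothing to $\widetilde M$. Since $g^-\preceq e^-\preceq g^+$, the first rule in (10) gives

$$\widetilde M=2\sum_{(\Gamma,g)}\sum_{e\in\Gamma}[u(e^-),z_g].$$

Each point and each gate occurs here a bounded number of times. Also $|u|^2\le RM$. Hence

$$|\widetilde M|\lesssim|u|\,a^{1/2}\le(RMa)^{1/2}.\tag{12}$$

Now $\operatorname{Im}u^HBu=\widetilde q_0+R^{-1/2}\widetilde M$. By (11) and (12), its square is $\lesssim Ma+a^2$. Finally, $M\le R^{1/2}q$ and $a\le q$. ∎

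**Proof of Theorem 4.1:** Each term in the definition of $q$ involves a bounded number of points, once $a(u)$ and $|u|^2$ are written out as sums. Each point occurs in a bounded number of these terms, because an edge belongs to at most one chain and is a gate of at most one chain. This proves (a).

By Lemma 4.3 and (2),

$$q(u)\ge u^HAu+R^{-3/2}|u|^2.$$

So $B$ is admissible, and assumption (a) of Lemma 2.2 holds.

Let $E^Tu=0$ and $u^HAu=1$. Applying (7) to the real and imaginary parts of $u$ gives $a(u)+R^{-2}|u|^2\le\kappa$. Lemmas 4.3 and 4.4 then give

$$q(u)\lesssim\kappa R^{1/2},\qquad|\operatorname{Im}u^HBu|^2\lesssim\kappa R^{1/2}q(u).$$

Hence $|u^HBu|^2\lesssim\kappa R^{1/2}q(u)$. Lemma 2.2 applies with $K$ a constant multiple of $\kappa R^{1/2}$, and (b) follows. ∎

## §5. Application of the Bounds

We now turn to the aggregated data problem of [Tobler] and of section 4 of [Dyn, Ferguson]. The unit square is partitioned into sub-regions $\Omega_1,\dots,\Omega_m$. The $i$-th component of $E^Tu$ is the integral over $\Omega_i$ of the piecewise linear function $u$.

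**Corollary 5.1:** Assume that

- (a) the sub-regions are convex, and their largest diameter is $H\ge\sqrt2\,h$,
- (b) each sub-region contains a disc of diameter $\theta H$, and
- (c) $E$ has full column rank.

Then there are positive constants $c_1,c_2$, depending only on $\theta$, such that

$$c_1(H/h)^{1/2}\le\min\nu(B,E)\le c_2(H/h)^{1/2},$$

where the minimum is over all orderings and all admissible lower triangular $B$. The upper bound is met by a matrix with a bounded number of nonzero entries per row.

Moreover, $\nu(B,E)\ge c_1H/h$ for every admissible lower triangular $B$ in the natural or red-black ordering, and for the schemes of Theorem 3.2 in every ordering.

**Proof:** By [Payne, Weinberger], a function of mean zero on a convex plane region of diameter at most $H$ satisfies $\int u^2\le(H/\pi)^2\int|\nabla u|^2$. The mass matrix of each mesh triangle is at least $h^2/24$ times the identity. So for $u\in V$,

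$$\frac{h^2}{24}|u|^2\le\int u^2\le\frac{H^2}{\pi^2}u^TAu .$$

Thus (7) holds with $R=H/(\sqrt2h)\in[1,N]$ and $\kappa=7$. Theorem 4.1 gives the upper bound.

For the lower bounds we may suppose that $\theta H/h$ is large, since $\nu\ge1$. The points whose basis functions are supported in the disc of $\Omega_1$ include a $\Lambda\times\Lambda$ square with $\Lambda\gtrsim\theta H/h$. The corresponding rows of $E$ vanish outside the first column, so Theorem 3.1 applies with $p=1$. Comparing areas gives $m\le4/(\pi\theta^2H^2)$, and Theorem 3.2 gives the last assertion. ∎

For a fixed partition, each step of (1) with the matrix of Theorem 4.1 costs $O(n)$ operations, by the block elimination described in [Dyn, Ferguson]. The work needed to halve the error is then $O(n^{5/4})$.

Inequality (7) survives when constraints are appended. So the matrix of Theorem 4.1 has $1-\rho(B,E')\gtrsim(h/H)^{1/2}$ for $E'=E$ and for every extension $E'$ of $E$. By Theorem 3.1, every admissible triangular matrix has an extension $E'$, by at most two columns, with $1-\rho(B,E')\lesssim(h/(\theta H))^{1/2}$. In this worst-case sense the asymptotic rate is also of optimal order. We do not claim a lower bound on $\rho(B,E)$ for each individual $E$.

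The same results apply to the classical model problem.

**Corollary 5.2:** Let $A_0$ be the five-point Dirichlet matrix on the interior points of the grid. There are an ordering and a lower triangular $B_0$, with a bounded number of nonzero entries per row and with $B_0+B_0^T-A_0$ positive definite, such that in the energy norm

$$\|(I-B_0^{-1}A_0)^k\|\le2(1-ch^{1/2})^k\qquad(k\ge0),$$

where $c>0$ is an absolute constant. Conversely, in any ordering, every lower triangular $B_0$ with $B_0+B_0^T-A_0$ positive definite needs $\gtrsim h^{-1/2}$ steps to halve the worst error.

**Proof:** Let the columns of $E$ be the unit vectors of the boundary points. Then $G=I-B_0^{-1}A_0$, where $B_0$ is the interior principal submatrix of $B$. Vectors in $V$ satisfy $u^TAu=a(u)$ and $|u|^2\le N^2a(u)$. So Theorem 4.1 applies with $R=N$ and $\kappa=2$.

For the converse, list the boundary points last and put $B=\operatorname{diag}(B_0,\beta I)$. This matrix is admissible for large $\beta$. Theorem 3.1 applies with $\Lambda=N-2$ and $p=0$. ∎
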